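# Branched networks and Murray's law in bilinear optimal control with pointwise tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic shape of optimal controls for a bilinear pointwise tracking problem governed by a semilinear elliptic PDE in a convex domain of dimension $d\in\{2,3\}$. The source is nonnegative and supported away from the tracking points. The desired states are positive and exponentially small, and the medium has a much stronger absorption, which the control is able to cancel. In this limit we identify the rescaled optimal cost and prove that, along subsequences, globally optimal controls concentrate on a finite forest of straight tubes with round cross sections. The forest solves an explicit network problem, and its radii obey Murray's law $r_0^d=\sum_i r_i^d$ at every free branch point. If the regularization parameter is small enough, every embedded binary network that satisfies the optimality conditions of this problem is a limit of locally optimal controls. In three dimensions, this yields configurations of $N$ tracking points with at least $\lfloor N/2\rfloor!$ local solutions, even for a linear state equation.

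## 1. Introduction

This paper describes the global geometry of the solutions to a bilinear optimal control problem with pointwise tracking. Let $d\in\{2,3\}$, let $\Omega\subset\mathbb R^d$ be a bounded convex domain, and let $\mathcal D\subset\Omega$ consist of $N$ points. For desired states $\{y_t\}_{t\in\mathcal D}$ and $\alpha>0$, the problem is to minimize

$$J(y,u):=\frac12\sum_{t\in\mathcal D}(y(t)-y_t)^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\tag{1.1}$$

subject to the *state equation*

$$-\Delta y+a(\cdot,y)+uy=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{1.2}$$

and the *control constraints*

$$u\in\mathbb U_{ad}:=\{v\in L^2(\Omega):\mathtt a\le v\le\mathtt b\ \text{a.e. in }\Omega\}.\tag{1.3}$$

This problem combines bilinear control [11, 19] with pointwise tracking [3, 4]. Otárola, Quero, and Sasso [22] introduced it and obtained existence, optimality conditions, and regularity of local solutions. They later derived finite element error estimates [23]. Since the problem is nonconvex, that theory treats one local solution at a time. It leaves open what the solutions look like, how many there can be, and how much worse than a global solution a local one can be. For other tracking problems, nonuniqueness is proved in [13, 25], and a sufficient condition for global optimality is given in [2]. These results do not describe the minimizers.

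We address these questions for a strongly absorbing medium. Let $f\ge0$ have support $K$ disjoint from $\mathcal D$. Let $a(x,y)=cy+g(x,y)$, where $g$ is fixed and monotone and $g(\cdot,0)=0$. Let $\mathtt b\geq 0$ and, as $\varepsilon\downarrow0$,

$$y_t=e^{-(\kappa_t+o(1))/\varepsilon},\qquad 0\le c+\mathtt a\ll\varepsilon^{-2}\ll c.\tag{1.4}$$

In the model case $\mathtt a=-c$, the control $u\equiv\mathtt a$ gives values $y(t)$ of order one, while $u\equiv0$ gives values that are exponentially small in $\sqrt c$. Thus (1.4) says that, on a logarithmic scale, the desired states are far from both extremes. One may think of a substance that has to reach $N$ sites through a medium that consumes it, and of $-u$ as an inhibitor.

Under these assumptions, which are made precise in section 2.2, our contributions are as follows.

- *The cost of reaching the desired states.* We obtain sharp asymptotics for the least $L^2(\Omega)$-norm of a control with $y(t)=y_t$ on $\mathcal D$ (Corollary 5.3). For a single point,
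$$\inf\|u\|_{L^2(\Omega)}^2\sim k\,c^2\,\frac{\operatorname{dist}(t,K)^d}{|\log y_t|^{d-1}},$$
where $k=\pi$ if $d=2$, and $k=\pi j_{0,1}^2$ if $d=3$. Here $j_{0,1}$ is the first zero of the Bessel function $J_0$.
- *Globally optimal controls.* For any choice of $\alpha$, global solutions concentrate, along subsequences, on a possibly empty forest of straight round tubes with radii $\varepsilon r_e$ (Theorem 5.2). The forest minimizes an explicit functional. At branch points outside $K\cup\mathcal D$ it satisfies
$$r_0^d=\sum_ir_i^d,\qquad r_0^{d-1}\tau_0=\sum_ir_i^{d-1}\tau_i,$$
where the $\tau_i$ are the directions of the tubes. For $d=3$, the first identity is Murray's cube law for blood vessels [21]. For suitable desired states and small $\alpha$, the forest solves Gilbert's branched transport problem [5, 16] with exponent $1-1/d$ (Corollary 5.4).
- *Locally optimal controls.* For small $\alpha$, every embedded binary network that satisfies these laws and the natural end conditions is a limit of local solutions (Theorem 6.3). For suitable $K$ and $\mathcal D$, there are therefore at least $2^{\lfloor N/2\rfloor}$ local solutions if $d=2$, and at least $\lfloor N/2\rfloor!$ if $d=3$. One of them costs almost $N$ times the minimum (Corollary 6.4). This holds even for $g\equiv0$.

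These results are asymptotic. We give no rate in $\varepsilon$, and we do not classify all local solutions.

Networks are known to arise as limits of phase field energies designed for that purpose [6, 12, 24]. In [8] a branched transport cost is part of the model, and in [17] Murray's law is derived for network formation models with a prescribed metabolic cost. In (1.1)–(1.3), the cost is quadratic and involves neither a flux nor a gradient of the control. The exponent and the constants come from the state equation. Optimal potentials for integral and spectral costs are studied in [9]. To our knowledge, no network limit has previously been obtained for a bilinear tracking problem.

The main difficulty is to bound the state for arbitrary measurable controls, which need not resemble tubes. We combine Carleman's idea of using the eigenvalues of cross sections [10] with Agmon's weighted identity [1] and a coarse graining of Brownian paths of the kind used in [27]. This produces curves from which a finite forest can be extracted. The passage to local solutions follows the scheme of Kohn and Sternberg [18].

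Section 2 fixes notation and assumptions. Section 3 introduces the network problem. Section 4 contains matching upper and lower bounds for the state. Sections 5 and 6 treat global and local solutions, respectively.

## 2. Notation and assumptions

### 2.1. Notation

Set $n:=d-1$. Let $\omega$ be the measure of the unit ball of $\mathbb R^n$, let $\nu^2$ be its first Dirichlet eigenvalue, and let $k:=\omega\nu^n$. The parameter $\varepsilon$ runs through a sequence tending to zero, and subsequences are not relabeled. The constants hidden in $\lesssim$ and $\gtrsim$ do not depend on $\varepsilon$. Controls are extended by zero outside $\Omega$.

By a measure we mean a finite nonnegative Borel measure on $\bar\Omega$. If $\mu_i\overset{*}{\rightharpoonup}\mu$ and the compact sets $C_i$ converge to $C$ in the Hausdorff distance, then

$$\limsup_i\mu_i(C_i)\le\mu(C).\tag{2.1}$$

### 2.2. Assumptions

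The following assumptions hold throughout. The data in (A.1) and the function $g$ do not depend on $\varepsilon$.

**(A.1)** $\Omega$ is bounded and convex, $0\le f\in L^2(\Omega)$, $f\not\equiv0$, $K:=\operatorname{supp}f\subset\bar\Omega$, and $\mathcal D\subset\Omega\setminus K$.

**(A.2)** $a(x,y)=cy+g(x,y)$, where $g$ is a Carathéodory function of class $C^1$ in $y$ and $g(\cdot,0)=0$. For every $\mathfrak m>0$, we have $0\le\partial_yg(x,y)\le C_{\mathfrak m}$ whenever $|y|\le\mathfrak m$.

**(A.3)** The numbers $c,\alpha,y_t>0$ and $-c\le\mathtt a<0\le\mathtt b$ depend on $\varepsilon$, and

$$\varepsilon^2c\to\infty,\qquad\varepsilon^2(c+\mathtt a)\to0,\qquad-\varepsilon\log y_t\to\kappa_t\in(0,\infty),$$

$$\beta_{t,\varepsilon}:=\frac{y_t^2}{\alpha c^2\varepsilon^n}\to\beta_t\in[0,\infty].$$

The last limit always exists along a subsequence, so it does not restrict $\alpha$. The condition $\mathtt a\ge-c$ is the monotonicity assumption of [11, 22].

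## 3. The network problem

### 3.1. Networks

For $x\in\mathbb R^d$ and $s>0$, define $\mathsf v(x,s):=k|x|^d/s^n$. Since $\mathsf v(x,s)=ks|x/s|^d$ and $|\cdot|^d$ is strictly convex,

$$\begin{aligned}\mathsf v(x+x',s+s')&\le\mathsf v(x,s)+\mathsf v(x',s'),\\ \mathsf v(x',s')&\ge\mathsf v(x,s)+\nabla\mathsf v(x,s)\cdot(x'-x,s'-s).\end{aligned}\tag{3.1}$$

In each line, equality holds if and only if $x/s=x'/s'$.

A *network* $T$ is a finite, possibly empty, rooted forest in which every vertex $v$ has a position $x_v\in\bar\Omega$ and a *level* $s_v\ge0$. Roots lie in $K$ and have level zero. Edges point away from the roots, and the level increases strictly along them. For an edge $e$ from $v$ to $v'$, we set

$$\ell_e:=|x_{v'}-x_v|,\qquad s_e:=s_{v'}-s_v,\qquad r_e:=\nu\ell_e/s_e,$$

and $\tau_e:=(x_{v'}-x_v)/\ell_e$ if $\ell_e>0$. We identify $e$ with the segment $[x_v,x_{v'}]$. It represents a tube of radius $\varepsilon r_e$ with absorbing walls, along which the state decays by the factor $e^{-s_e/\varepsilon}$. The *volume* and the *measure* of $T$ are

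$$|T|:=\sum_e\mathsf v(x_{v'}-x_v,s_e)=\sum_e\omega r_e^n\ell_e,\qquad\mu_T:=\sum_e\omega r_e^n\,\mathcal H^1|_e.$$

We say that $T$ *serves* $t\in\mathcal D$ if some vertex satisfies $x_v=t$ and $s_v\le\kappa_t$. The network problem is to minimize

$$\mathcal E(T):=|T|+\sum_{t\text{ not served by }T}\beta_t.$$

Let $\Gamma_T$ be the union of the edges. We call $T$ *embedded* if distinct vertices have distinct positions, edges meet only at common endpoints, and $\Gamma_T$ meets $K$ only at roots. In this case we extend the level to $\Gamma_T$, affinely on each edge.

On an edge of positive length,

$$\nabla\mathsf v=\omega\,\big(d\,r_e^n\tau_e,\ -n\,r_e^d/\nu\big).\tag{3.2}$$

Suppose that a vertex $v$ has incoming edge $e_0$ and outgoing edges $e_1,\dots,e_m$, all of positive length. Then $|T|$ is stationary with respect to $(x_v,s_v)$ exactly when

$$r_{e_0}^d=\sum_{i=1}^mr_{e_i}^d,\qquad r_{e_0}^n\tau_{e_0}=\sum_{i=1}^mr_{e_i}^n\tau_{e_i}.\tag{3.3}$$

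### 3.2. The network carried by a measure

Let $\mu$ be a measure. A continuous map $\gamma:[0,L]\to\bar\Omega$ is a *$\mu$-curve* if

$$\mathsf v(\gamma(s')-\gamma(s),s'-s)\le\mu(\gamma([s,s']))\qquad\text{for all }0\le s<s'\le L.\tag{3.4}$$

By continuity, (3.4) then holds with $\gamma((s,s'))$ on the right as well. Define

$$\Phi_\mu(x):=\inf\{L:\text{there is a }\mu\text{-curve with }\gamma(0)\in K,\ \gamma(L)=x\},$$

with $\inf\emptyset=\infty$. A curve that attains the infimum is a *geodesic* to $x$.

**Lemma 3.1** (geodesics).

(i) *Let $\mu_i\overset{*}{\rightharpoonup}\mu$, and let $\gamma_i$ be $\mu_i$-curves on $[0,L_i]$, extended by their endpoints, with $L_i\to L$. Then a subsequence converges uniformly to a $\mu$-curve on $[0,L]$.*

(ii) *A nonconstant $\mu$-curve lies in $\operatorname{supp}\mu$.*

(iii) *If $\Phi_\mu(x)<\infty$, there is a geodesic to $x$. Every geodesic satisfies $\Phi_\mu(\gamma(s))=s$ and is therefore injective.*

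*Proof.* By (3.4), the curves $\gamma_i$ are uniformly Hölder continuous. Hence (i) follows from the Arzelà–Ascoli theorem and (2.1).

For (ii), note that $\gamma$ is constant on each component of the relatively open set $\{s:\gamma(s)\notin\operatorname{supp}\mu\}$. By continuity, such a component is also closed, so it equals $[0,L]$.

The existence in (iii) follows from (i). For the remaining claim we use a *splicing rule*. Let $\tilde\gamma$ and $\gamma$ be $\mu$-curves with

$$\tilde\gamma(\tilde s)=\gamma(s^*),\qquad\tilde\gamma([0,\tilde s])\cap\gamma((s^*,L])=\emptyset.$$

Then $\tilde\gamma|_{[0,\tilde s]}$ followed by $\gamma|_{[s^*,L]}$ is a $\mu$-curve. This follows from the first line of (3.1) and the version of (3.4) with open intervals.

Now let $\gamma$ be a geodesic. Clearly $\Phi_\mu(\gamma(s))\le s$. Suppose that the inequality is strict. Take a geodesic $\tilde\gamma$ to $\gamma(s)$, and let $s^*\ge s$ be the last parameter at which $\gamma$ meets it. Then $\gamma(s^*)=\tilde\gamma(\tilde s)$ with $\tilde s<s^*$, and splicing contradicts the minimality of $L$. ∎

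**Lemma 3.2** (extraction of a network). *Let $S:=\{t\in\mathcal D:\Phi_\mu(t)\le\kappa_t\}$. There are geodesics $\gamma_t$ to the points $t\in S$ such that any two are either disjoint, or coincide up to some parameter and are disjoint afterwards.*

*Take as vertices their starting points, the points of $S$, and the points where they separate, with levels $\Phi_\mu$. Replace the arcs between consecutive vertices by segments. The resulting network $T$ serves exactly the points of $S$, and*

$$|T|\le\mu(\bar\Omega).$$

*If equality holds, then $T$ is embedded, $\mu=\mu_T$, and $\Phi_\mu$ equals the level on $\Gamma_T$.*

*Proof.* Choose the geodesics one at a time. If a new geodesic meets the previous ones, let $s^*$ be the last parameter at which it does so. By Lemma 3.1(iii), a previous geodesic passes through that point at the same parameter $s^*$. Splicing the two gives a geodesic with the required property.

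The open arcs between consecutive vertices are pairwise disjoint. Summing (3.4) over them gives $|T|\le\mu(\bar\Omega)$.

Suppose that equality holds. Then $\mu$ is carried by these arcs, and each arc $\gamma((s^-,s^+))$ has mass $\mathsf v_e:=\mathsf v(\gamma(s^+)-\gamma(s^-),s^+-s^-)$. For $s^-<s<s^+$,

$$\begin{aligned}\mathsf v_e&\le\mathsf v(\gamma(s)-\gamma(s^-),s-s^-)+\mathsf v(\gamma(s^+)-\gamma(s),s^+-s)\\&\le\mu(\gamma((s^-,s)))+\mu(\gamma((s,s^+)))\le\mathsf v_e.\end{aligned}$$

By the equality case of (3.1), $\gamma$ is affine on $[s^-,s^+]$. It also follows that $\mu(\gamma((s^-,s)))=\mathsf v_e(s-s^-)/(s^+-s^-)$. Thus every arc is a segment on which $\mu$ is uniform, which proves the last assertion. ∎

## 4. The state equation

Let $u\in\mathbb U_{ad}$. Since $c+u\ge0$, problem (1.2) has a unique solution $y=\mathcal S(u)\in H_0^1(\Omega)\cap C(\bar\Omega)$ [28, Chapter 4]. The comparison principle gives $0\le y\le(-\Delta)^{-1}f\le C_0$. Consequently,

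$$-\Delta y+Vy=f,\qquad c+u\le V\le c+u+C_1,\tag{4.1}$$

where $C_0$ and $C_1$ are independent of $u$ and $\varepsilon$. For fixed $\varepsilon$, the states are bounded in $H^2(\Omega)$. By compactness and uniqueness, $\mathcal S$ maps weakly convergent sequences in $\mathbb U_{ad}$ to uniformly convergent ones.

To a control $u$ we associate the measure

$$\mu_\varepsilon[u]:=\varepsilon^{-n}(u/c)^2\,\mathrm dx.$$

### 4.1. Estimates on cross sections

For a bounded measurable set $\Sigma\subset\mathbb R^n$ and $M>0$, let

$$\lambda(\Sigma,M):=\inf\Big\{\int_{\mathbb R^n}|\nabla\varphi|^2+M\int_{\mathbb R^n\setminus\Sigma}\varphi^2:\ \varphi\in H^1(\mathbb R^n),\ \|\varphi\|_{L^2}=1\Big\}\in(0,M].$$

We define two radii by $\omega R(\Sigma)^n=|\Sigma|$ and $\varrho(\Sigma,M):=\nu\,\lambda(\Sigma,M)^{-1/2}$.

We use the quantitative Faber–Krahn inequality. If $O\subset\mathbb R^n$ is open and bounded, with first Dirichlet eigenvalue $\lambda_1(O)$, then

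$$R(O)^2\lambda_1(O)-\nu^2\ge c_n\Big(\inf_\xi\frac{|O\,\triangle\,B_{R(O)}(\xi)|}{|O|}\Big)^2,\qquad c_n>0.\tag{4.2}$$

For $n=2$, see [7]. For $n=1$, it holds because $\lambda_1(O)$ is determined by the longest component of $O$.

**Lemma 4.1** (Faber–Krahn inequality with a finite barrier).

(i) *For $\eta\in(0,1)$ there is $M_\eta$ such that $\varrho(\Sigma,M)^n\le(1+\eta)R(\Sigma)^n+\eta$ for all $\Sigma$ and all $M\ge M_\eta$.*

(ii) *If $M_i\to\infty$ and both $R(\Sigma_i)$ and $\varrho(\Sigma_i,M_i)$ tend to $r>0$, then $\inf_\xi|\Sigma_i\,\triangle\,B_r(\xi)|\to0$.*

*Proof.* Suppose that $M_i\to\infty$ and that $|\Sigma_i|$ and $\lambda_i:=\lambda(\Sigma_i,M_i)$ are bounded. Choose normalized, nonnegative, compactly supported Lipschitz functions $\varphi_i$ with energy at most $\lambda_i+1/i$. Set $h_i:=M_i^{-1/4}$ and $O_i:=\{\varphi_i>h_i\}$. Since $\int_{\mathbb R^n\setminus\Sigma_i}\varphi_i^2\le C/M_i$,

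$$|O_i\setminus\Sigma_i|\le CM_i^{-1/2},\qquad\|\min\{\varphi_i,h_i\}\|_{L^2}^2\le h_i^2|\Sigma_i|+C/M_i\to0.$$

Testing with $(\varphi_i-h_i)_+$ gives $\lambda_1(O_i)\le\lambda_i+o(1)$.

By (4.2), it follows that $\limsup_{M\to\infty}\sup_{R(\Sigma)\le1}\varrho(\Sigma,M)\le1$. Assertion (i) follows from the scaling relation $\varrho(\Sigma,M)=\rho\,\varrho(\Sigma/\rho,\rho^2M)$ with $\rho^n=R(\Sigma)^n+\eta/2$.

In case (ii), we have $\limsup R(O_i)\le r$ and $\limsup\lambda_1(O_i)\le\nu^2/r^2$. Then (4.2) forces $R(O_i)\to r$ and $\inf_\xi|O_i\triangle B_r(\xi)|\to0$. Since $|O_i\setminus\Sigma_i|\to0$ and $|O_i|-|\Sigma_i|\to0$, we also have $|O_i\triangle\Sigma_i|\to0$. ∎

Let $X$ be Brownian motion with generator $\Delta$, and let $\mathbb E_x$ denote the expectation when $X_0=x$. We use the Feynman–Kac formula and the strong Markov property as in [14].

**Lemma 4.2** (cost of crossing a slab). *Let $x=(z,x')\in\mathbb R\times\mathbb R^n$ be Cartesian coordinates. Let $A\subset\Omega$ be a Borel set with sections $A(z)$. Let $\Lambda\ge1$, $W:=\Lambda\mathbf 1_{\mathbb R^d\setminus A}$, and $\lambda(z):=\lambda(A(z),\Lambda)$. Let $Q\subset\{z\le0\}$ be compact, with hitting time $\zeta$. If $0<\eta<\min\{1,\ell/2\}$ and $x\in\{z\ge\ell\}$, then*

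$$\mathbb E_x\big[e^{-\int_0^\zeta W(X)};\ \zeta<\infty\big]\le C\Lambda\exp\Big(-(1-\eta)\int_\eta^{\ell-\eta}\sqrt{\lambda(z)}\,\mathrm dz\Big),$$

*where $C$ depends only on $\Omega$, $Q$, and $\eta$.*

*Proof.* Each section lies in a ball of radius $\operatorname{diam}\Omega$, so $\lambda\ge\lambda_0(\Omega)>0$. By Fubini's theorem,

$$\int|\nabla\varphi|^2+W\varphi^2\ge\int\lambda(z)\varphi^2\qquad\text{for all }\varphi\in H^1(\mathbb R^d).$$

Let $Q'$ be the open $\eta$-neighborhood of $Q$, and let $0\le w\in H^1(\mathbb R^d)$ solve $-\Delta w+Ww=\mathbf 1_{Q'}$. Let $\psi(z)$ be the bounded Lipschitz function that vanishes for $z\le\eta$ and satisfies $\psi'=(1-\eta)\sqrt\lambda\,\mathbf 1_{(\eta,\ell-\eta)}$. Testing with $e^{2\psi}w$ yields

$$\eta\lambda_0\|e^\psi w\|_{L^2}^2\le\int|\nabla(e^\psi w)|^2+(W-\psi'^2)e^{2\psi}w^2=\int_{Q'}w\le|Q'|^{1/2}\|e^\psi w\|_{L^2}.$$

In $B_\eta(x)$, the function $w$ is subharmonic and $\psi=\psi(\ell)$. Hence $w(x)\le Ce^{-\psi(\ell)}$.

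On $Q$, we have $w\ge(-\Delta+\Lambda)^{-1}\mathbf 1_{Q'}\ge c_\eta/\Lambda$ by scaling. The Feynman–Kac formula and the strong Markov property give

$$w(x)\ge\mathbb E_x\big[e^{-\int_0^\zeta W(X)}w(X_\zeta);\ \zeta<\infty\big].$$

Combining these three bounds proves the claim. ∎

### 4.2. Decay of the state for arbitrary controls

Let $u_\varepsilon\in\mathbb U_{ad}$ satisfy $\mu_\varepsilon[u_\varepsilon]\overset{*}{\rightharpoonup}\mu$, and let $y_\varepsilon:=\mathcal S(u_\varepsilon)$. Define

$$\Lambda:=\min\{\sqrt c/\varepsilon,\varepsilon^{-3}\},\qquad A_\varepsilon:=\{x\in\Omega:c+u_\varepsilon<\Lambda\},\qquad W_\varepsilon:=\Lambda\mathbf 1_{\mathbb R^d\setminus A_\varepsilon}.$$

Then $\varepsilon^2\Lambda\to\infty$, $\Lambda/c\to0$, and $\varepsilon\log\Lambda\to0$. The potential in (4.1) satisfies $V\ge W_\varepsilon$ in $\Omega$, and $u_\varepsilon/c\to-1$ uniformly on $A_\varepsilon$.

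Given a compact set $Z$ and coordinates $(z,x')$, let $\Sigma_\varepsilon^Z(z)$ be the section of $A_\varepsilon\cap Z$ at $z$, dilated by $1/\varepsilon$. Set

$$R_\varepsilon^Z:=R(\Sigma_\varepsilon^Z),\qquad\varrho_\varepsilon^Z:=\varrho(\Sigma_\varepsilon^Z,\varepsilon^2\Lambda).$$

For $A=A_\varepsilon\cap Z$, the function $\lambda$ of Lemma 4.2 satisfies $\varepsilon\sqrt\lambda=\nu/\varrho_\varepsilon^Z$. For a compact interval $I$ of positive length, Lemma 4.1(i) and (2.1) give

$$\limsup\ \omega\int_I(\varrho_\varepsilon^Z)^n\le\limsup\ \omega\int_I(R_\varepsilon^Z)^n\le\mu(Z\cap\{z\in I\}).\tag{4.3}$$

Hölder's inequality, in the form $|I|^d\le(\int_I\varrho^{-1})^n\int_I\varrho^n$, then yields

$$\liminf\int_I\frac\nu{\varrho_\varepsilon^Z}\ge\Big(\frac{k|I|^d}{\mu(Z)}\Big)^{1/n}.\tag{4.4}$$

**Theorem 4.3** (sharp decay). *Let $t\in\mathcal D$ and $-\varepsilon\log y_\varepsilon(t)\to L<\infty$. Then there is a $\mu$-curve $\gamma:[0,L]\to\bar\Omega$ from $K$ to $t$ with the following property. For all $s<s'$, every compact neighborhood $Z$ of $\gamma([s,s'])$, all coordinates $(z,x')$, and every compact interval $I\subset(z(\gamma(s)),z(\gamma(s')))$,*

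$$\liminf\int_I\frac\nu{\varrho_\varepsilon^Z}\le s'-s.\tag{4.5}$$

*Consequently, whether or not the limit $L$ exists,*

$$\liminf\,(-\varepsilon\log y_\varepsilon(t))\ge\Phi_\mu(t).\tag{4.6}$$

*Proof.* The proof has three steps.

*Step 1. Coarse graining.* Partition $\mathbb R^d$ into half-open cubes of a small side $\delta$. For a cube $Q$, let $Q^*$ be the concentric open cube of side $5\delta$. Set $\zeta_0:=0$. Given $\zeta_i$, let $Q_i$ be the cube that contains $X_{\zeta_i}$, and let $\zeta_{i+1}$ be the next exit time from $Q_i^*$. A cube has at most $6^d$ possible successors, each at distance at least $\delta$ from it.

For a string of such successive cubes, all meeting $\Omega$, define

$$p_\varepsilon(Q_i,\dots,Q_l):=\sup_{x\in Q_i}\mathbb E_x\big[e^{-\int_0^{\zeta_{l-i}}W_\varepsilon(X)};\ X_{\zeta_q}\in Q_{i+q}\text{ for }q\le l-i\big]\le1.$$

By the strong Markov property,

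$$p_\varepsilon(Q_i,\dots,Q_m)\le p_\varepsilon(Q_i,\dots,Q_l)\,p_\varepsilon(Q_l,\dots,Q_m).\tag{4.7}$$

Suppose that $Z\supset\Omega\cap\bigcup_{i\le q<l}\overline{Q_q^*}$ and that the slab $\{z\in I\}$ strictly separates $\bar Q_i$ from $\bar Q_l$. The paths counted in $p_\varepsilon(Q_i,\dots,Q_l)$ hit $\bar Q_l$ by time $\zeta_{l-i}$. Their weight does not change if $A_\varepsilon$ is replaced by $A_\varepsilon\cap Z$. Lemma 4.2, with $\eta\downarrow0$, shows that along every subsequence

$$\liminf\big(-\varepsilon\log p_\varepsilon(Q_i,\dots,Q_l)\big)\ge\liminf\int_I\frac\nu{\varrho_\varepsilon^Z}.\tag{4.8}$$

Take $Z=\bar\Omega$ and use (4.4). Since finitely many cubes meet $\Omega$, there is $\theta=\theta(\delta)>0$ such that every single step satisfies $p_\varepsilon(Q_i,Q_{i+1})\le e^{-\theta/\varepsilon}$ for small $\varepsilon$.

*Step 2. Selection of one string.* Start $X$ at $t$, and let $m$ be the first index for which $\overline{Q_m^*}$ meets $K$. For small $\delta$ we have $m\ge1$. The path does not meet $K$ before time $\zeta_m$. If $\zeta_\Omega$ denotes the exit time from $\Omega$, then

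$$y_\varepsilon(t)=\mathbb E_t\big[e^{-\int_0^{\zeta_m}V(X)}y_\varepsilon(X_{\zeta_m});\ \zeta_m<\zeta_\Omega\big]\le C_0\sum p_\varepsilon(Q_0,\dots,Q_m),$$

where the sum runs over all possible strings. Choose $m_0$ with $m_0\theta>L+1$. The strings with $m>m_0$ contribute at most

$$C_0\sum_{m>m_0}(6^de^{-\theta/\varepsilon})^m=o(y_\varepsilon(t)).$$

The remaining strings are finitely many. Hence there are one string $Q_0,\dots,Q_m$ and a subsequence, both depending on $\delta$, such that the limits

$$\sigma_i:=\lim\big(-\varepsilon\log p_\varepsilon(Q_i,\dots,Q_m)\big)$$

exist and $\sigma_0\le L$. By (4.7) and Step 1, $\sigma_0>\sigma_1>\dots>\sigma_m=0$. For $i<l$ and $Z$, $I$ as in (4.8), we also obtain

$$\sigma_i-\sigma_l\ge\liminf\int_I\frac\nu{\varrho_\varepsilon^Z}.\tag{4.9}$$

Here the lower limit may be taken along the original sequence, since this can only decrease it.

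*Step 3. The limit $\delta\downarrow0$.* Let $\gamma_\delta:[0,L]\to\mathbb R^d$ be piecewise affine, equal to the center of $Q_i$ at $\sigma_i$, and constant on $[\sigma_0,L]$. Estimates (4.9) and (4.4), with $Z=\bar\Omega$, give

$$k\operatorname{dist}(Q_i,Q_l)^d\le(\sigma_i-\sigma_l)^n\mu(\bar\Omega).$$

Therefore $|\gamma_\delta(s')-\gamma_\delta(s)|\le C\delta+C|s'-s|^{n/d}$, with $C$ independent of $\delta$. Along a sequence $\delta\downarrow0$, the curves $\gamma_\delta$ converge uniformly to a curve $\gamma$ in $\bar\Omega$ from $K$ to $t$.

Let $s,s',Z,I$ be as in the statement. Let $\sigma_l$ be the smallest and $\sigma_i$ the largest node in $[s,s']$. For small $\delta$, the cubes $\overline{Q_q^*}$ with $i\le q\le l$ lie in $Z$, and $\{z\in I\}$ strictly separates $\bar Q_i$ from $\bar Q_l$. Thus (4.9) gives (4.5).

Now choose the $z$-axis along $\gamma(s')-\gamma(s)$ and combine (4.4) with (4.5). Letting $I$ exhaust the interval and $Z$ shrink to $\gamma([s,s'])$, we obtain (3.4). Finally, (4.6) follows by applying the result to a subsequence that realizes the lower limit. ∎

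### 4.3. Exact attainment of the desired states

**Theorem 4.4** (controls from networks). *Let $T$ be a network, let $S$ be the set of points that it serves, and let $\eta>0$. For small $\varepsilon$ there is $u_\varepsilon\in\mathbb U_{ad}$, supported within distance $\eta$ of $\Gamma_T$, such that $y_\varepsilon=\mathcal S(u_\varepsilon)$ satisfies*

$$\mu_\varepsilon[u_\varepsilon](\bar\Omega)\le|T|+\eta,\qquad y_\varepsilon(t)=y_t\ \ (t\in S),\qquad0\le y_\varepsilon(t)\le y_t\ \ (t\in\mathcal D\setminus S).$$

*Proof.* *Step 1. General position.* Multiply all levels by $1-\eta'$, with $\eta'>0$ small. For each $t\in S$, attach a new leaf located at $t$ to a vertex that serves $t$, with level increment $\eta'\kappa_t/2$. Then move the old vertices slightly to generic points of $\Omega$. Place the roots at Lebesgue points of $f$ at which $f>0$. Such points have positive measure in every neighborhood of a point of $K$.

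We obtain a network $T'$ with $|T'|<|T|+\eta$ that lies within distance $\eta/2$ of $\Gamma_T$. Its edges have positive length and, by convexity, lie in $\Omega$. Each $t\in S$ is a leaf of level $s_t<\kappa_t$. No edge meets $\mathcal D$, except that each new edge ends at its point of $S$.

Fix $\delta>0$ such that the balls $B_{2\delta}(t)$, $t\in\mathcal D$, are disjoint and lie in $\Omega\setminus K$, and such that $B_{2\delta}(t)$ meets no edge other than the one that ends at $t$.

Let $h:=2\varepsilon\max_er_e$. Let $G_\varepsilon$ be the union of the cylinders of radius $\varepsilon r_e$ around the edges of $T'$ and the balls of radius $5h$ around its vertices. Then $|G_\varepsilon|\le\varepsilon^n|T'|+O(\varepsilon^d)$. For $\sigma\in[0,1]^S$, define

$$u^\sigma:=\mathtt a\,\mathbf 1_{G_\varepsilon}\Big(1-\sum_{t\in S}\sigma_t\mathbf 1_{B_\delta(t)}\Big)\in\mathbb U_{ad},\qquad y^\sigma:=\mathcal S(u^\sigma).$$

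Since $|\mathtt a|\le c$, all these controls satisfy the bounds on the support and the mass for small $\varepsilon$.

*Step 2. If $t\notin S$ or $\sigma_t=1$, then $y^\sigma(t)<y_t$.* In $B_\delta(t)$ we have $V\ge c$ and $f=0$. Comparison with the function

$$2C_0e^{-\delta\sqrt{c/d}}\sum_{i=1}^d\cosh\big(\sqrt c\,(x_i-t_i)\big)$$

gives $y^\sigma(t)\le2dC_0e^{-\delta\sqrt{c/d}}$. This is less than $y_t$ for small $\varepsilon$, because $\varepsilon\sqrt c\to\infty$.

*Step 3. If $t\in S$ and $\sigma_t=0$, then $y^\sigma(t)>y_t$.* In the cylinders and balls along the path from the root to $t$, we have $V\le V_*:=c+\mathtt a+C_1=o(\varepsilon^{-2})$. For a vertex $v$ of this path, set $m_v:=\inf_{B_h(x_v)}y^\sigma$. Since $y^\sigma$ is a nonnegative supersolution, the weak Harnack inequality [15, Theorem 8.18] gives

$$m_v\gtrsim\varepsilon^{-d}\int_{B_h(x_v)}y^\sigma.\tag{4.10}$$

The Dirichlet Green function of $-\Delta+\varepsilon^{-2}$ in $B_{5h}$ is $\gtrsim\varepsilon^{2-d}$ on $B_h\times B_h$. At the root, it follows that $m_v\gtrsim\varepsilon^{2-d}\int_{B_h(x_v)}f\gtrsim\varepsilon^2$.

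Consider an edge $e$ of the path, from $v$ to $v'$, with cylinder $\{0<z<\ell_e,\ |x'|<\varepsilon r_e\}$. Let $\phi$ be the first Dirichlet eigenfunction of the unit ball of $\mathbb R^n$, with maximum one. Set $\rho^2:=\nu^2/(\varepsilon r_e)^2+V_*$. The function

$$m_v\,\phi\Big(\frac{x'}{\varepsilon r_e}\Big)\frac{\sinh(\rho(\ell_e-z))}{\sinh(\rho\ell_e)}$$

is a subsolution that lies below $y^\sigma$ on the boundary of the cylinder, and hence inside it. It is $\gtrsim m_ve^{-\rho\ell_e}$ where $\varepsilon r_e/2<\ell_e-z<\varepsilon r_e$ and $|x'|<\varepsilon r_e/2$. By (4.10), $m_{v'}\gtrsim m_ve^{-\rho\ell_e}$.

Since $\varepsilon\rho\ell_e\to s_e$, iteration along the path gives $y^\sigma(t)\ge e^{-(s_t+o(1))/\varepsilon}>y_t$, uniformly in the other components of $\sigma$.

*Step 4. Conclusion.* The map $\sigma\mapsto(y^\sigma(t)-y_t)_{t\in S}$ is continuous. Its component $t$ has opposite signs on the faces $\sigma_t=0$ and $\sigma_t=1$. By the Poincaré–Miranda theorem [20], such a map has a zero. ∎

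## 5. The optimal control problem

Let $j(u):=J(\mathcal S(u),u)$. This functional is sequentially weakly lower semicontinuous, so it attains its minimum on every nonempty closed convex subset of $\mathbb U_{ad}$. We rescale it as follows:

$$F_\varepsilon(u):=\frac{2j(u)}{\alpha c^2\varepsilon^n}=\mu_\varepsilon[u](\bar\Omega)+\sum_{t\in\mathcal D}\beta_{t,\varepsilon}\Big(1-\frac{\mathcal S(u)(t)}{y_t}\Big)^2.$$

Let $\mu_\varepsilon[u_\varepsilon]\overset{*}{\rightharpoonup}\mu$. If $\Phi_\mu(t)>\kappa_t$, then (4.6) gives $\mathcal S(u_\varepsilon)(t)/y_t\to0$. Therefore

$$\liminf F_\varepsilon(u_\varepsilon)\ge\mu(\bar\Omega)+\sum_{\Phi_\mu(t)>\kappa_t}\beta_t.\tag{5.1}$$

### 5.1. The profile of the controls

We say that $u_\varepsilon$ *concentrates on* an embedded network $T$ if $\mu_\varepsilon[u_\varepsilon]\overset{*}{\rightharpoonup}\mu_T$ and the following holds for every edge $e$. Choose coordinates in which $e=[0,\ell_e]\times\{0\}$ and $\tau_e$ points along the $z$-axis. If $I\subset(0,\ell_e)$ is a compact interval and $I\times\bar B_\rho$ meets no other edge, then

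$$\varepsilon^{-n}\int_I\ \inf_{\xi\in\mathbb R^n}\big\|c^{-1}u_\varepsilon(z,\cdot)\mathbf 1_{B_\rho}+\mathbf 1_{B_{\varepsilon r_e}(\xi)}\big\|_{L^2(\mathbb R^n)}^2\,\mathrm dz\to0.\tag{5.2}$$

Thus, on most cross sections, the control is close to $-c$ in one ball of radius $\varepsilon r_e$ and close to zero outside it.

**Lemma 5.1** (round cross sections). *Let $T$ be embedded, let $\mu_\varepsilon[u_\varepsilon]\overset{*}{\rightharpoonup}\mu_T$, and let $\Phi_{\mu_T}$ equal the level on $\Gamma_T$. Assume that every leaf is a point $t\in\mathcal D$ of level $\kappa_t$ with $\mathcal S(u_\varepsilon)(t)/y_t\to1$. Then $u_\varepsilon$ concentrates on $T$.*

*Proof.* It suffices to prove (5.2) along a further subsequence of any given subsequence. Write $r=r_e$, and let $Z:=I'\times\bar B_\rho$, where $I'$ is a slightly larger interval. We omit the superscript $Z$.

Apply Theorem 4.3 to a leaf $t$ downstream of $e$. The resulting curve is a geodesic, since $L=\kappa_t=\Phi_{\mu_T}(t)$. By Lemma 3.1, it is the path of $T$ from the root to $t$, parametrized by the level. Hence (4.5) gives a subsequence along which

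$$\lim\int_I\varrho_\varepsilon^{-1}\le|I|/r.$$

By (4.3), the upper limits of $\int_I\varrho_\varepsilon^n$ and $\int_IR_\varepsilon^n$ are at most $r^n|I|$. The function $H(\varrho):=(\varrho/r)^n+nr/\varrho-d$ is convex and nonnegative, and it vanishes only at $r$. The preceding bounds give $\int_IH(\varrho_\varepsilon)\to0$. Thus $\varrho_\varepsilon\to r$ a.e. along a subsequence.

Lemma 4.1(i) now gives $\liminf R_\varepsilon\ge r$ a.e. Together with the integral bound, this implies that $R_\varepsilon^n\to r^n$ in $L^1(I)$, and a.e. along a subsequence. By Lemma 4.1(ii),

$$\inf_\xi|\Sigma_\varepsilon(z)\,\triangle\,B_r(\xi)|\to0\qquad\text{for a.e. }z\in I.$$

This quantity is bounded by $\omega(R_\varepsilon^n+r^n)$, so it also tends to zero in $L^1(I)$.

Finally, $u_\varepsilon/c\to-1$ uniformly on $A_\varepsilon$. The $\mu_\varepsilon[u_\varepsilon]$-mass of $A_\varepsilon\cap(I\times\bar B_\rho)$ therefore tends to $\omega r^n|I|=\mu_T(I\times\bar B_\rho)$. By (2.1), the mass of $(I\times\bar B_\rho)\setminus A_\varepsilon$ tends to zero. This proves (5.2). ∎

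### 5.2. Globally optimal controls

**Theorem 5.2** (the network limit). *Let (A.1)–(A.3) hold. Then $\mathcal E$ attains its minimum, and*

$$\lim_{\varepsilon\downarrow0}\ \frac{2}{\alpha c^2\varepsilon^{d-1}}\min_{\mathbb U_{ad}}j=\min\mathcal E.$$

*Let $\bar u_\varepsilon$ be globally optimal controls with states $\bar y_\varepsilon$. Along a subsequence, there is an embedded, possibly empty, minimizer $T$ of $\mathcal E$ with the following properties.*

(i) *$\bar u_\varepsilon$ concentrates on $T$.*

(ii) *If $T$ serves $t$ and $\beta_t>0$, then $\bar y_\varepsilon(t)/y_t\to1$. If $T$ does not serve $t$, then $\bar y_\varepsilon(t)/y_t\to0$.*

(iii) *Every leaf of $T$ is a point $t\in\mathcal D$ of level $\kappa_t$. At most $N-1$ vertices lie outside $K\cup\mathcal D$, and each of them satisfies (3.3).*

*Proof.* Theorem 4.4 gives $\limsup F_\varepsilon(\bar u_\varepsilon)\le\inf\mathcal E<\infty$. Hence every subsequence has a further subsequence along which $\mu_\varepsilon[\bar u_\varepsilon]\overset{*}{\rightharpoonup}\mu$. Let $T$ be the network that Lemma 3.2 extracts from $\mu$. By (5.1),

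$$\inf\mathcal E\ge\limsup F_\varepsilon(\bar u_\varepsilon)\ge\liminf F_\varepsilon(\bar u_\varepsilon)\ge\mu(\bar\Omega)+\sum_{\Phi_\mu(t)>\kappa_t}\beta_t\ge\mathcal E(T).$$

All these inequalities are therefore equalities. This proves the convergence of the minima, the optimality of $T$, and $|T|=\mu(\bar\Omega)$. By Lemma 3.2, $T$ is embedded, $\mu=\mu_T$, and $\Phi_\mu$ is the level on $\Gamma_T$. Moreover, the terms of $F_\varepsilon(\bar u_\varepsilon)$ that correspond to served points tend to zero. Together with (4.6), this gives (ii).

By construction, each leaf is a served point $t$. Its level is $\kappa_t$, since otherwise raising the level would decrease $|T|$. Also $\beta_t>0$, since otherwise deleting the leaf would decrease $\mathcal E$. Lemma 5.1 now gives (i).

A vertex $v$ outside $K\cup\mathcal D$ has at least two outgoing edges, so there are at most $N-1$ such vertices. Projecting $x_v$ onto the convex set $\bar\Omega$ does not lengthen any edge. Hence $(x_v,s_v)$ is an unconstrained local minimizer of $|T|$, and (3.3) holds. ∎

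**Corollary 5.3** (cost of exact tracking). *Let (A.1)–(A.3) hold. For small $\varepsilon$ the desired states are attainable, and*

$$\inf\{\|u\|_{L^2(\Omega)}^2:u\in\mathbb U_{ad},\ \mathcal S(u)(t)=y_t\ \forall t\in\mathcal D\}\sim c^2\varepsilon^{d-1}\min\{|T|:T\text{ serves all of }\mathcal D\}.$$

*If $\mathcal D=\{t\}$, the minimum on the right is $k\operatorname{dist}(t,K)^d/\kappa_t^{d-1}$.*

*Proof.* The minimum exists by Theorem 5.2, applied with $\alpha$ so small that all $\beta_t=\infty$. The upper bound is Theorem 4.4. The lower bound follows from (4.6) and Lemma 3.2. The formula for one point follows from the first line of (3.1). ∎

### 5.3. Relation to branched transport

Fix masses $m_t>0$. Consider forests of segments that are rooted in $K$ and have a marked vertex at each $t\in\mathcal D$. Let $\theta_e$ be the total mass of the marked vertices downstream of $e$. Gilbert's problem with exponent $1-1/d$ is to minimize

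$$\mathcal G:=\sum_e\theta_e^{1-1/d}\ell_e.$$

Let $T^*$ be a minimizer without edges of zero length or zero flux, and let $\mathcal G^*$ be its cost. Give its edges the radii $r_e=\theta_e^{1/d}$, that is, set $s_e=\nu\ell_e\theta_e^{-1/d}$. Up to the factor $\nu$, the resulting level is the landscape function of [26].

**Corollary 5.4** (Gilbert's problem). *Let (A.1)–(A.3) hold, with $\kappa_t$ equal to the level of $t$ in $T^*$ and $\beta_t=\infty$ for all $t$. Then $\min\mathcal E=\omega\mathcal G^*$. Every limit network in Theorem 5.2 solves Gilbert's problem and satisfies $r_e^d=\theta_e$.*

*Proof.* We have $|T^*|=\omega\mathcal G^*$ and $\sum_tm_t\kappa_t=\nu\mathcal G^*$. If $T$ serves all of $\mathcal D$, then $\sum_e\theta_es_e\le\sum_tm_t\kappa_t$. By Hölder's inequality,

$$\mathcal G^*\le\mathcal G(T)\le\Big(\sum_er_e^n\ell_e\Big)^{1/d}\Big(\sum_e\frac{\theta_es_e}\nu\Big)^{n/d}\le\Big(\frac{|T|}\omega\Big)^{1/d}(\mathcal G^*)^{n/d}.$$

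Thus $|T|\ge|T^*|$. Equality forces $\mathcal G(T)=\mathcal G^*$, and $r_e^d=\theta_e$ on every edge of positive length. ∎

## 6. Locally optimal controls

As in [22], a control is *locally optimal* if it minimizes $j$ in an $L^2(\Omega)$-neighborhood relative to $\mathbb U_{ad}$.

### 6.1. Local solutions from stationary networks

An embedded network is a *Murray network* if it satisfies the following conditions.

- Its leaves are exactly the points $t\in\mathcal D$, and $t$ has level $\kappa_t$.
- Each root $v$ has one outgoing edge $e$, and $\tau_e\cdot(x-x_v)\le0$ for all $x\in K$.
- Every other vertex has two outgoing edges and satisfies (3.3).

**Lemma 6.1** (minimality for a fixed graph). *Let $T$ be a Murray network. Let $T'$ be a network with the same graph and the same leaf positions, whose leaves have levels at most $\kappa_t$. Then $|T'|\ge|T|$, with equality only if $T'=T$.*

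*Proof.* Apply the second line of (3.1) to each edge, and collect the terms by vertices using (3.2). The branch vertices contribute zero, by (3.3). With primes denoting the data of $T'$, we obtain

$$|T'|-|T|\ge-d\omega\sum_{\text{roots }v}r_e^n\,\tau_e\cdot(x_v'-x_v)+\frac{n\omega}\nu\sum_{\text{leaves }t}r_e^d\,(\kappa_t-s_t')\ge0,$$

where $e$ is the edge incident to the vertex in question.

If equality holds, the leaves have the same levels in both networks, and each edge has the same velocity $\ell_e\tau_e/s_e$. The two edges that leave a branch vertex have different velocities, because $T$ is embedded. The pair $(x_v,s_v)$ is then the unique intersection of two lines in $\mathbb R^{d+1}$ through its children. By induction from the leaves, all branch vertices agree. The roots agree as well, since they have level zero. ∎

**Lemma 6.2** (isolation). *Let $T$ be a Murray network. There is $\eta_0>0$ with the following property. If a measure $\mu$ satisfies*

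$$\Phi_\mu(t)\le\kappa_t\ \ (t\in\mathcal D),\qquad\mu(\bar\Omega)\le|T|,\qquad\int\operatorname{dist}(\cdot,\Gamma_T)\,\mathrm d\mu\le\eta_0,$$

*then $\mu=\mu_T$, and $\Phi_\mu$ equals the level on $\Gamma_T$.*

*Proof.* Suppose that there are counterexamples $\mu_i$ for $\eta_0=1/i$. Along a subsequence, $\mu_i\overset{*}{\rightharpoonup}\mu$. Then $\operatorname{supp}\mu\subset\Gamma_T$ and $\mu(\bar\Omega)\le|T|$. By Lemma 3.1(i), $\Phi_\mu(t)\le\kappa_t$ for all $t$.

*Step 1. The limit measure.* The geodesics of $\mu$ to the points of $\mathcal D$ are injective curves in $\Gamma_T$ that start in $K$. They are therefore the paths of $T$, and the network extracted from $\mu$ has the graph of $T$. By Lemmas 3.2 and 6.1, this network is $T$, and $\mu=\mu_T$. In particular, the geodesic $\gamma_t$ to $t$ is unique and is parametrized by the level of $T$.

Let $\gamma_{t,i}$ and $T_i$ be the geodesics and the network that Lemma 3.2 associates with $\mu_i$. By Lemma 3.1(i) and uniqueness, $\gamma_{t,i}\to\gamma_t$ uniformly.

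*Step 2. For large $i$, the network $T_i$ has the graph of $T$.* Let $t\ne t'$. For large $i$, the curve $\gamma_{t',i}$ avoids $t$, so $t$ is a leaf of $T_i$. If $t$ and $t'$ lie in different components of $\Gamma_T$, then $\gamma_{t,i}$ and $\gamma_{t',i}$ are disjoint for large $i$.

Otherwise, let $\sigma>0$ be the level at which $\gamma_t$ and $\gamma_{t'}$ separate. Let $\sigma_i$ be the corresponding level for $\gamma_{t,i}$ and $\gamma_{t',i}$, with $\sigma_i=0$ if they are disjoint. Uniform convergence gives $\limsup\sigma_i\le\sigma$.

Suppose that $\sigma_i\to\sigma'<\sigma$ along a subsequence. Choose a nondegenerate compact interval $I\subset(\sigma',\sigma)$ such that $\gamma_t(I)$ lies in one edge. For large $i$, the arcs $\gamma_{t,i}(I)$ and $\gamma_{t',i}(I)$ are disjoint, and both converge to $\gamma_t(I)$. By (3.4), each has $\mu_i$-mass at least $\mu_T(\gamma_t(I))-o(1)$. Then (2.1) yields

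$$\mu_T(\gamma_t(I))\ge2\mu_T(\gamma_t(I))>0,$$

which is impossible. Hence $\sigma_i\to\sigma$.

Thus, for large $i$, the leaves of one component of $T$ share a root and a first edge in $T_i$. Since $T$ is binary, among any three of these leaves exactly one pair separates at a strictly higher level than the other two pairs. The same pair does so in $T_i$. These relations determine the rooted tree, which proves the claim.

*Step 3. Conclusion.* Lemma 6.1 gives $|T|\le|T_i|\le\mu_i(\bar\Omega)\le|T|$. Hence $T_i=T$, and the equality case of Lemma 3.2 shows that $\mu_i$ is not a counterexample. ∎

**Theorem 6.3** (realization of Murray networks). *Let (A.1)–(A.3) hold, and let $T$ be a Murray network with $\beta_t>|T|$ for all $t\in\mathcal D$. For small $\varepsilon$ there are locally optimal controls $\bar u_\varepsilon$ that concentrate on $T$ and satisfy*

$$F_\varepsilon(\bar u_\varepsilon)\to|T|,\qquad\mathcal S(\bar u_\varepsilon)(t)/y_t\to1\quad(t\in\mathcal D).$$

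*Proof.* Let $\eta_0$ be as in Lemma 6.2, and let $\bar u_\varepsilon$ minimize $j$ on the closed convex set

$$\Big\{u\in\mathbb U_{ad}:\int\operatorname{dist}(\cdot,\Gamma_T)\,\mathrm d\mu_\varepsilon[u]\le\eta_0\Big\}.\tag{6.1}$$

For small $\eta$, the controls of Theorem 4.4 belong to this set. Hence $\limsup F_\varepsilon(\bar u_\varepsilon)\le|T|$.

Let $\mu$ be a weak$^*$ limit point of $\mu_\varepsilon[\bar u_\varepsilon]$. By (5.1) and the assumption $\beta_t>|T|$, it satisfies the hypotheses of Lemma 6.2. Therefore the whole sequence converges to $\mu_T$. It follows that $F_\varepsilon(\bar u_\varepsilon)\to|T|$ and that the tracking terms tend to zero. Lemma 5.1 gives the concentration on $T$.

The integral in (6.1) tends to zero for $u=\bar u_\varepsilon$, and it is a continuous function of $u\in L^2(\Omega)$. For small $\varepsilon$, the set (6.1) thus contains a relative neighborhood of $\bar u_\varepsilon$. Hence $\bar u_\varepsilon$ is locally optimal. ∎

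### 6.2. The number and the quality of local solutions

**Corollary 6.4** (many local solutions). *Let (A.1)–(A.3) hold with $K=\bar B_{R_0}(0)$ and $\bar B_{R_1}(0)\subset\Omega$, where $0<R_0<R_1$. Let $\kappa_t=\kappa$ and $\beta_t=\infty$ for all $t$. Given $N$ and $\eta>0$, there is a cap of the sphere $\partial B_{R_1}(0)$ such that, for almost every choice of $N$ tracking points in the cap, the following holds for small $\varepsilon$.*

(i) *There are at least $2^{\lfloor N/2\rfloor}$ locally optimal controls if $d=2$, and at least $\lfloor N/2\rfloor!$ if $d=3$.*

(ii) *Some locally optimal control $\bar u_\varepsilon$ satisfies $j(\bar u_\varepsilon)\ge(N-\eta)\min_{\mathbb U_{ad}}j$.*

*Proof.* Define $\varphi\in(0,\pi/2)$ by $\cos\varphi=2^{-1/d}$. For two points $t,t'$ in a small cap, set

$$\tau:=\frac{t+t'}{|t+t'|},\qquad q:=\tfrac12\big(|t+t'|-|t-t'|\cot\varphi\big)\tau.$$

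Then $|q|>R_0$. Let $Y(t,t')$ consist of the trunk $[R_0\tau,q]$, with radius $2^{1/d}r$, and the arms $[q,t]$ and $[q,t']$, with radius $r$. The arms make the angle $\varphi$ with $\tau$, so (3.3) holds at $q$. Choose $r$ such that both leaves have level $\kappa$.

Given a family of disjoint pairs in $\mathcal D$, join each pair to $K$ by its set $Y$. Join each remaining point to $K$ by a radial segment with level increment $\kappa$. If these components are disjoint, they form a Murray network. Different families give different measures $\mu_T$. By Theorem 6.3, they give different local solutions for small $\varepsilon$.

Let $d=2$. Order the points by angle and group them into $\lfloor N/2\rfloor$ consecutive pairs, leaving one point over if $N$ is odd. Since $Y(t,t')$ lies in the sector spanned by $t$ and $t'$, every subfamily of these pairs has disjoint components. This proves (i) for $d=2$.

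Let $d=3$. We claim that, for almost every $\mathcal D$, all families have disjoint components. The set $Y(t,t')$ lies in the plane $\Pi:=\operatorname{span}\{t,t'\}$. For almost every $\mathcal D$, all other points $\tilde t,\tilde t'$ satisfy $\tilde t\notin\Pi$ and $\tilde t+\tilde t'\notin\Pi$. This excludes all intersections that involve a trunk or a radial segment.

It remains to consider two arms. Fix $t$, $t'$, and $\tilde t\notin\Pi$, and rotate $\tilde t'$ about the axis $\mathbb R\tilde t$. The arm that ends at $\tilde t$ sweeps out part of a circular cone with apex $\tilde t$. The cone is nondegenerate, since its half-angle is close to $\varphi$. A line that avoids the apex meets the cone in at most two points. Hence only finitely many angles of rotation produce an intersection with an arm of $Y(t,t')$. The claim follows from Fubini's theorem. Pairing two fixed disjoint sets of $\lfloor N/2\rfloor$ points in all possible ways proves (i).

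For (ii), take the network of $N$ radial segments. Its volume is $Nv_1$, where $v_1:=k(R_1-R_0)^d/\kappa^n$. Compare it with one radial segment that reaches the center of the cap at level $\kappa-\eta'$, followed by $N$ short edges to the points of $\mathcal D$. If $D$ is the diameter of the cap, then

$$0<\min\mathcal E\le\frac{k(R_1-R_0)^d}{(\kappa-\eta')^n}+\frac{NkD^d}{(\eta')^n}.$$

Choosing first $\eta'$ and then $D$ small, we obtain $Nv_1/\min\mathcal E>N-\eta$. Theorems 5.2 and 6.3 now give (ii). ∎

## References

[1] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[2] A. Ahmad Ali, K. Deckelnick, and M. Hinze, *Global minima for semilinear optimal control problems*, Comput. Optim. Appl., 65 (2016).

[3] A. Allendes, F. Fuica, and E. Otárola, *Error estimates for a pointwise tracking optimal control problem of a semilinear elliptic equation*, SIAM J. Control Optim., 60 (2022).

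[4] N. Behringer, D. Meidner, and B. Vexler, *Finite element error estimates for optimal control problems with pointwise tracking*, Pure Appl. Funct. Anal., 4 (2019).

[5] M. Bernot, V. Caselles, and J.-M. Morel, *Optimal Transportation Networks*, Lecture Notes in Math. 1955, Springer, 2009.

[6] M. Bonnivard, A. Lemenant, and F. Santambrogio, *Approximation of length minimization problems among compact connected sets*, SIAM J. Math. Anal., 47 (2015).

[7] L. Brasco, G. De Philippis, and B. Velichkov, *Faber–Krahn inequalities in sharp quantitative form*, Duke Math. J., 164 (2015).

[8] A. Bressan and Q. Sun, *On the optimal shape of tree roots and branches*, arXiv:1803.01042, 2018.

[9] G. Buttazzo, A. Gerolin, B. Ruffini, and B. Velichkov, *Optimal potentials for Schrödinger operators*, J. Éc. polytech. Math., 1 (2014).

[10] T. Carleman, *Sur une inégalité différentielle dans la théorie des fonctions analytiques*, C. R. Acad. Sci. Paris, 196 (1933).

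[11] E. Casas, K. Chrysafinos, and M. Mateos, *Bilinear control of semilinear elliptic PDEs: convergence of a semismooth Newton method*, Numer. Math., 157 (2025).

[12] A. Chambolle, L. Ferrari, and B. Merlet, *A phase-field approximation of the Steiner problem in dimension two*, Adv. Calc. Var., 12 (2019).

[13] C. Christof and D. Hafemeyer, *On the nonuniqueness and instability of solutions of tracking-type optimal control problems*, arXiv:2007.08250, 2020.

[14] K. L. Chung and Z. Zhao, *From Brownian Motion to Schrödinger's Equation*, Springer, 1995.

[15] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[16] E. N. Gilbert, *Minimum cost communication networks*, Bell System Tech. J., 46 (1967).

[17] J. Haskovec, P. Markowich, and G. Pilli, *Murray's law for discrete and continuum models of biological networks*, Math. Models Methods Appl. Sci., 29 (2019).

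[18] R. V. Kohn and P. Sternberg, *Local minimisers and singular perturbations*, Proc. Roy. Soc. Edinburgh Sect. A, 111 (1989).

[19] A. Kröner and B. Vexler, *A priori error estimates for elliptic optimal control problems with a bilinear state equation*, J. Comput. Appl. Math., 230 (2009).

[20] W. Kulpa, *The Poincaré–Miranda theorem*, Amer. Math. Monthly, 104 (1997).

[21] C. D. Murray, *The physiological principle of minimum work. I. The vascular system and the cost of blood volume*, Proc. Natl. Acad. Sci. USA, 12 (1926).

[22] E. Otárola, D. Quero, and M. Sasso, *A bilinear pointwise tracking optimal control problem for a semilinear elliptic PDE*, arXiv:2512.12854, 2025.

[23] E. Otárola, D. Quero, and M. Sasso, *Finite element error estimates for a bilinear optimal control problem with pointwise tracking governed by a semilinear elliptic PDE*, arXiv:2609.31987, 2026.

[24] E. Oudet and F. Santambrogio, *A Modica–Mortola approximation for branched transport and applications*, Arch. Ration. Mech. Anal., 201 (2011).

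[25] D. Pighin, *Nonuniqueness of minimizers for semilinear optimal control problems*, arXiv:2002.04485, 2020.

[26] F. Santambrogio, *Optimal channel networks, landscape function and branched transport*, Interfaces Free Bound., 9 (2007).

[27] A.-S. Sznitman, *Brownian Motion, Obstacles and Random Media*, Springer, 1998.

[28] F. Tröltzsch, *Optimal Control of Partial Differential Equations*, Grad. Stud. Math. 112, American Mathematical Society, 2010.
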